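# Planning with Expectation Models Is Harder than Planning with Sample Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectation model predicts the mean of the next feature vector. If the value function is linear, it gives the same backups as a distribution model, which suggests that a planner loses nothing by using it. We show that for control it can lose polynomial-time computability. Suppose that the optimal value function is exactly linear, the model is exact, and search control covers every policy. We 1) show that an expectation model then contains enough information to plan, and that a sample model permits planning in polynomial time, 2) prove that no polynomial-time planner exists for expectation models, assuming that Goldreich's function is one-way, 3) extend this lower bound to models that predict all moments of any fixed degree and to agents with real experience, and 4) give three conditions, each of which makes expectation models efficient again.

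## 1 Introduction

A model-based agent must decide how much of the future to predict. Wan et al. [2019] argue for predicting only the expected next feature vector. This prediction is compact, can be learned by regression, and gives exact backups of a linear value function. Their algorithm evaluates a fixed policy. Kudashkina et al. [2021] extend the equivalence of backups to control. The question behind both papers is whether an agent with a linear value function ever needs a richer model.

Equal backups do not settle this question. A sample model also produces states, and so shows the planner where a policy leads. An expectation model leaves the choice of states entirely to search control. One might expect this difference to vanish when search control covers every policy. We show that it vanishes statistically but not computationally. Under the same assumptions, a sample model allows planning in polynomial time and an exact expectation model does not.

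Earlier lower bounds for linear optimal values [Weisz et al., 2022; Kane et al., 2022, 2023] hold against sample models and provide no covering distribution, so they do not compare the two kinds of model. The lower bound of Foster et al. [2022] assumes coverage, but it is statistical and disappears when exact backups are available. Mhammedi et al. [2024] show that a simulator makes realizability sufficient for sample efficiency under coverability. Their more computationally efficient method needs stronger assumptions. Rohatgi and Foster [2025] study the computational requirements of learning with and without resets. To our knowledge, none of the existing results separates expectation models from sample models when the value function is linear.

## 2 Problem Setting

We consider a finite episodic MDP with start state $s_0$, at most $A$ actions per state, and rewards $r(s,a)\in[-1,1]$. From every state the episode ends within $H$ steps. Each state has a feature vector $\mathbf x(s)\in\mathbb R^m$ with $\|\mathbf x(s)\|_2\le1$, and the terminal state has feature vector zero. Distinct states have distinct feature vectors, so there is no aliasing.

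Policies may depend on the history. The *gap* of an action is $g(s,a)=v_*(s)-q_*(s,a)\ge0$, and

$$\mathrm{Loss}(\pi)=v_*(s_0)-v_\pi(s_0)=\mathbb E_\pi\sum_h g(S_h,A_h).$$

**Assumption 2.1.** There is a $\mathbf w^*$ with $\|\mathbf w^*\|_2\le B$ such that $v_*(s)=\mathbf x(s)^\top\mathbf w^*$ for every state $s$.

As in Dyna [Sutton, 1991], a search-control process supplies states for planning. It draws them independently from a distribution $\zeta$. Let $d_\pi(s)$ be the expected number of visits to $s$ in an episode from $s_0$. We make the usual concentrability assumption [Munos, 2007; Xie and Jiang, 2020].

**Assumption 2.2.** $d_\pi(s)\le C\zeta(s)$ for every policy $\pi$ and every non-terminal state $s$.

A *planner* knows $m,A,H,B,C$ and $\mathbf x(s_0)$. It draws states from $\zeta$, calls its model, and then acts for one episode, during which it may continue planning. Its running time includes all of this work. Its loss is the expected loss in that episode.

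## 3 Models

Every model returns $r(s,a)$ when given a feature vector and an action. The models differ in what else they return.

- A *sample model* returns a draw of the next feature vector.
- An *expectation model* returns $\hat{\mathbf x}(s,a)=\mathbb E[\mathbf x(S')\mid s,a]$.
- A *degree-$c$ moment model* returns the expectation of every monomial of degree at most $c$ in $\mathbf x(S')$.

The last kind captures the suggestion of Wan et al. that conjunctions of features can be added when means are insufficient.

For a weight vector $\mathbf w$, define

$$q_{\mathbf w}(s,a)=r(s,a)+\hat{\mathbf x}(s,a)^\top\mathbf w,\qquad \delta_{\mathbf w}(s)=\max_a q_{\mathbf w}(s,a)-\mathbf x(s)^\top\mathbf w .$$

Let $\pi_{\mathbf w}$ be greedy with respect to $q_{\mathbf w}$. The standard Bellman-residual argument shows that an expectation model loses no essential information.

**Proposition 3.1.** If Assumptions 2.1 and 2.2 hold, then a planner with an expectation model and unlimited computation attains loss at most $\varepsilon$ with $\mathrm{poly}(m,H,B,C,1/\varepsilon)$ draws from $\zeta$.

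This planner solves $\delta_{\mathbf w}(s)=0$ at the drawn states, which is an NP search problem. A computational lower bound must therefore rest on a hardness assumption. All proofs are in the supplementary materials.

## 4 Planning with a Sample Model

The constraint $\delta_{\mathbf w}\le0$ is convex and prevents underestimation of $v_*$. It remains to push values down at the states that the greedy policy visits, and a sample model reveals those states.

Algorithm 1 does both. It combines the penalized form of approximate linear programming [de Farias and Van Roy, 2003; Desai et al., 2012] with no-regret learning on the learner's own state distribution [Ross et al., 2011]. Matching the objective of the linear program to the induced policy is also studied by Li et al. [2026].

> **Algorithm 1.** Set $\mathbf w_1=0$ and $\alpha=B/(3HC\sqrt N)$. For $t=1,\dots,N$:
>
> 1. Generate an episode of $\pi_{\mathbf w_t}$ and set $\boldsymbol\mu_t=\sum_{h\ge1}\mathbf x(S_h)$.
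> 2. Draw $s\sim\zeta$ and let $a=\pi_{\mathbf w_t}(s)$.
> 3. Set $\mathbf h_t=\hat{\mathbf x}(s,a)-\mathbf x(s)$ if $\delta_{\mathbf w_t}(s)>0$, and $\mathbf h_t=0$ otherwise.
> 4. Project $\mathbf w_t-\alpha(\boldsymbol\mu_t+HC\,\mathbf h_t)$ onto the ball of radius $B$ to get $\mathbf w_{t+1}$.
>
> Output $\pi_{\mathbf w_t}$ for a uniformly random $t$.

**Theorem 4.1.** If

1. Assumptions 2.1 and 2.2 hold, and
2. a sample model generates the episodes, and at each visited or drawn state every $\hat{\mathbf x}(s,a)$ is replaced by an average of $M$ fresh draws,

then Algorithm 1 has loss at most $3BHC\big(1/\sqrt N+\sqrt{A/M}\big)$ and uses $O(NHAMm)$ operations. With an expectation model and $N$ real episodes instead, its loss is at most $3BHC/\sqrt N$.

## 5 Are Expectation Models Enough?

Fix a predicate $P:\{\pm1\}^k\to\{\pm1\}$ and a secret $\boldsymbol\theta\in\{\pm1\}^n$. An *example* is a pair $(I,P(\boldsymbol\theta_I))$, where $I$ is a uniformly random ordered $k$-tuple of distinct indices.

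**Assumption 5.1.** For every integer $p$ there is a predicate $P(\sigma)=\sigma_1Q(\sigma_2,\dots,\sigma_k)$, with $P(\mathbf 1)\ne P(-\mathbf 1)$, that has the following property. Given $n^p$ independent examples for a uniform secret, no randomized polynomial-time algorithm finds a consistent secret with probability at least $1/2$ for all large $n$.

This is the one-wayness of Goldreich's function with polynomially many outputs [Goldreich, 2000; Applebaum, 2013]. The usual candidate predicate is XOR-MAJ [Applebaum and Lovett, 2018], which is conjectured to give even a pseudorandom generator. It has the required form when its parity has an even number of inputs and its majority an odd number. Choosing the predicate after the polynomial follows Daniely and Vardi [2021].

**Theorem 5.1 (Hardness of Planning with Expectation Models).** If Assumption 5.1 holds, then for every integer $c\ge1$ there is a family of instances such that:

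1. Assumptions 2.1 and 2.2 hold with $A=O(1)$, $H=O(\log m)$, $C=O(\log^3m)$ and $B\le\sqrt m$. The constants depend on $c$.
2. One polynomial-time program, known to the planner, computes the exact degree-$c$ moment model of every instance.
3. Every polynomial-time planner that uses this model and at most $m^c$ draws from $\zeta$ has, for infinitely many $m$, loss greater than $1/12$ on some instance with $m$ features.

Since $c$ is arbitrary, no planner with an expectation model attains loss $\varepsilon$ in time $\mathrm{poly}(m,A,H,B,C,1/\varepsilon)$. With a sample model, Theorem 4.1 solves each of these families in time $\tilde O(m^3)$. The planner in Theorem 5.1 has the model's program, so it may iterate the model or apply it to invented feature vectors.

Real experience helps only when there is a great deal of it.

**Corollary 5.1.** Theorem 5.1 remains true if the planner may first play $m^{1-1/c}$ practice episodes in the real environment.

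This is nearly sharp. By Theorem 4.1, $O(m\log^8m)$ practice episodes suffice for instances with these parameters.

### 5.1 The Idea of the Construction

The weight vector will be the secret $\boldsymbol\theta$. Call index $i$ *good* if $\theta_i=1$ and *bad* otherwise. The agent holds amounts of a few indices, and must repeatedly pick out the one good index from a list. Three devices make this task compatible with our assumptions.

First, reachable states list mostly bad indices, so samples of them would reveal $\boldsymbol\theta$. We mix them with decoy states. The Bellman equation at a decoy follows from a single example, so examples suffice to simulate search control.

Second, the holding must begin at zero and must eventually be paid out, and both events could reveal the secret. We make them happen at a tiny scale, where they are balanced by transitions too rare for search control to show.

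Third, a tiny holding must lead to a large loss. Wrong choices therefore double the stakes. The geometric amplification is in the spirit of Wang et al. [2021], but here the agent's own mistakes drive it.

### 5.2 The Hard Instances

Take the predicate for $p=c+3$, and set

$$K=6k^2,\qquad R=16K,\qquad T=\lceil(c+1)\log_2n\rceil,\qquad \rho=2^{-T}.$$

There is one instance for each $\boldsymbol\theta$ having at least $n/3$ indices of each sign. At *level* $L\ge0$, one unit is $u=2^{-L}/(12K)$. A state with $y_i$ units of each index $i$ has the *holding* $\mathbf z=u\sum_i y_i\mathbf e_i$.

**Moves.** There are three kinds of decision.

| Move | Actions | Change in $\mathbf z/u$ | Reward$/u$ |
|---|---|---|---|
| Buy $y$ units from offers $i_1,\dots,i_R$ | $a\in\{1,\dots,R\}$ | $y\,\mathbf e_{i_a}$ | $-y$ |
| Sell from $i_1,\dots,i_k$ | $a\in\{1,\dots,k\}$ | $-\mathbf e_{i_a}$ | $-1$ |
| Swap $i_1$, with helpers $i_2,\dots,i_k$ and label $b$ | $\sigma=(\sigma_2,\dots,\sigma_k)\in\{\pm1\}^{k-1}$ | $-\mathbf e_{i_1}+\sum_{j\ge2}\sigma_j\mathbf e_{i_j}$ | $bQ(\sigma)-(k-1)$ |

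Each decision has a *guard* of the form $P(\boldsymbol\theta_I)=b$.

- For Sell, $I=(i_1,\dots,i_k)$ and $b=P(-\mathbf 1)$.
- For Swap, $I=(i_1,\dots,i_k)$ and $b$ is the label.
- Buy has $R$ guards, of which at least one is required to hold. In each, $I$ consists of $k$ cyclically consecutive offers and $b=-P(-\mathbf 1)$.

A *chance move* has one action, zero reward and no guard, and it preserves the expected holding. An *exit state* pays $\boldsymbol\theta^\top\mathbf z$ and ends the episode.

**Opening.** From $s_0$, a chance move leads to a state that lists $K$ distinct random bad indices, called the *base*. Both states have zero holding. Let $\mathbf z$ consist of two units of each base index at level $T$. With probability $1/(1+\rho)$, a second chance move starts the first round with holding $\mathbf z$. Otherwise it leads to the exit state with holding $-\mathbf z/\rho$.

**Rounds.** A round starts at a level $L\ge1$ with base amounts $y_1,\dots,y_K\in\{2,4,6\}$. For $j=1,\dots,K$, the agent buys $y_j$ units. Exactly one offer is good, and its position is uniform. Subject to this, the offers are uniformly random distinct indices that are not currently held.

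- If the agent buys a good index, it *wins* the round. Buying stops and a reduction follows.
- If all $K$ purchases are bad, it *loses* the round. A fair chance move keeps either the old base or the $K$ purchases as the new base, and the level becomes $L-1$. The unit doubles, so the expected holding is preserved.

**Reductions.** Base indices have target amount $2$, and purchases have target amount $0$.

1. While at least $k$ bad indices exceed their targets, apply Sell to the first $k$ of them.
2. At most $k-1$ bad indices and one good index now exceed their targets, each by at most six units. Remove these units one at a time by Swap, using the label that makes the guard true. As helpers, use base indices that were at their targets after step 1, each at most once. There are enough, because $K-(k-1)\ge6k(k-1)$.
3. The purchases are now gone and the base amounts lie in $\{1,2,3\}$. Express the same holding at level $L+1$, where the amounts lie in $\{2,4,6\}$.

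A reduction takes at most $10K$ steps, whatever the agent does.

**Closing.** Rounds stop when level $0$ is reached or $2T$ rounds have been played. Then $T$ further reductions bring the level to at least $T$. A last chance move leads to the exit state with holding $\mathbf z/\rho$ with probability $\rho$, and to the exit state with holding zero otherwise.

**States.** A non-exit state is described by a *list* and a *template*. The list contains the base, the current purchases and the current offers. The template contains everything else: the round or closing counter, the level, the amounts, the position in the procedure and the label. We also treat $s_0$ and the zero exit as templates with empty lists. The set of templates has size $O(T^2)$ and does not depend on $\boldsymbol\theta$. An exit state is described by its holding and its reward.

Every template, together with any list of distinct indices that satisfies its guard, is a state. The state is *genuine* if the signs on its list are those prescribed by the procedure, and a *decoy* otherwise. At a decoy, the reward and the law of the next holding are as specified by the template, but the next state is the exit state with that holding.

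**Features.** Encode each description as a nonzero residue modulo a fixed integer of $O(\log n)$ bits. On entry to a state, split this code into $c+1$ uniformly random additive shares, which become part of the state. The shares of $s_0$ are fixed. The feature vector is $\mathbf z$ followed by the shares, which are scaled by a fixed factor to have norm at most $1/2$. Thus $m=n+c+1$, and the features identify the state.

**Search control.** To draw from $\zeta_0$, choose a uniform template and, for Buy, one of its guards uniformly. Then choose a uniform list satisfying the guard, and random shares. To draw from $\zeta_1$, draw from $\zeta_0$; if the result is the second opening move or the last closing move, replace it by the exit state with holding $-\mathbf z/\rho$ or $\mathbf z/\rho$, respectively. Set

$$\zeta=(1-\rho)\zeta_0+\rho\zeta_1 .$$

## 6 When Expectation Models Suffice

The hard instances have a growing horizon, very small gaps, and decoys in search control. The next result shows that each of these features is needed.

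**Proposition 6.1.** If

1. Assumptions 2.1 and 2.2 hold, and
2. one of the following holds:
   - (a) $H$ is bounded by a constant,
   - (b) every nonzero gap is at least a known $\Delta>0$,
   - (c) $\zeta$ is proportional to $d_\pi$ for some policy $\pi$,

then a planner with an expectation model attains loss at most $\varepsilon$ in time polynomial in $m,A,H,B,C,1/\varepsilon$ and, in case (b), $1/\Delta$.

These planners solve linear programs with sampled constraints, as in de Farias and Van Roy [2004]. The statistical benefit of gaps in offline learning was studied by Chen and Jiang [2022]. Case (c) covers search control that replays the visits of a behavior policy satisfying Assumption 2.2. Theorem 5.1 shows that a broader distribution can make planning intractable, even though the model and the features are correct at every additional state. Unreachable states play a related, statistical role in Foster et al. [2022].

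## 7 Conclusion

With a linear value function, an expectation model reproduces every backup of a distribution model. We have shown that it nevertheless cannot replace a sample model in efficient planning for control, even with full coverage and moments of any fixed degree. The separation is conditional on a one-wayness assumption and is superpolynomial. We leave open whether it can be made exponential, and whether it holds with two actions.

# Supplementary Materials

## 1 Proofs

Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Define

$$e_{\mathbf w}(s)=\mathbf x(s)^\top(\mathbf w-\mathbf w^*),\qquad V(\mathbf w)=\mathbb E_\zeta[(\delta_{\mathbf w})_+].$$

The function $V$ is convex and $V(\mathbf w^*)=0$. After termination we take $e_{\mathbf w}$, $\delta_{\mathbf w}$ and $g$ to be zero. Since $\mathbb E[e_{\mathbf w}(S')\mid s,a]=q_{\mathbf w}(s,a)-q_*(s,a)$,

$$e_{\mathbf w}(s)-\mathbb E[e_{\mathbf w}(S')\mid s,a]\ \ge\ -\delta_{\mathbf w}(s)-g(s,a),\tag{1}$$

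with equality when $a$ is greedy.

Follow any policy $\pi$ for $h$ steps, and an optimal policy afterwards. Sum (1) from time $h$ onward, conditionally on $S_h$, and apply Assumption 2.2 to the combined policy. This gives

$$\mathbb E_\pi\big[e_{\mathbf w}(S_h)_-\big]\le C\,V(\mathbf w).\tag{2}$$

If $a$ is greedy at $s$ and $a^*$ is optimal, then

$$g(s,a)\le\mathbb E[e_{\mathbf w}(S')\mid s,a]-\mathbb E[e_{\mathbf w}(S')\mid s,a^*].$$

Sum this along $\pi_{\mathbf w}$ and bound each subtracted term by (2):

$$\mathrm{Loss}(\pi_{\mathbf w})\le\mathbb E_{\pi_{\mathbf w}}\sum_{h\ge1}e_{\mathbf w}(S_h)+HC\,V(\mathbf w).\tag{3}$$

Call a sample from $\zeta$ *$\eta$-accurate* if, for every $\mathbf w\in[-B,B]^m$, the sample means of $|\delta_{\mathbf w}|$, $(\delta_{\mathbf w})_+$ and $\mathbf x^\top\mathbf w$ are within $\eta$ of their expectations. These functions are 2-Lipschitz in $\mathbf w$ and bounded by $4B\sqrt m$. By Hoeffding's inequality on a net, $\mathrm{poly}(m,B,1/\eta)$ draws are $\eta$-accurate with probability at least $1-\eta$. Failure of this event adds at most $2H\eta$ to the loss.

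**Proof of Proposition 3.1**

On an $\eta$-accurate sample, find $\mathbf w\in[-B,B]^m$ with $\delta_{\mathbf w}=0$ at every sampled state. One exists, namely $\mathbf w^*$, and any solution has $\mathbb E_\zeta|\delta_{\mathbf w}|\le\eta$.

Summing (1) along an optimal policy gives $e_{\mathbf w}(s_0)\ge-C\eta$. Summing it, with equality, along $\pi_{\mathbf w}$ gives $\mathrm{Loss}(\pi_{\mathbf w})\le-e_{\mathbf w}(s_0)+C\eta\le2C\eta$. Take $\eta=\varepsilon/(2C+2H)$. **Q.E.D.**

**Proof of Theorem 4.1**

First suppose that $\hat{\mathbf x}$ is exact. Define the convex function

$$f_t(\mathbf w)=\mathbb E[\boldsymbol\mu_t\mid\mathbf w_t]^\top\mathbf w+HC\,V(\mathbf w).$$

By (3), $\mathrm{Loss}(\pi_{\mathbf w_t})\le f_t(\mathbf w_t)-f_t(\mathbf w^*)$. The vector $\boldsymbol\mu_t+HC\,\mathbf h_t$ is an unbiased subgradient of $f_t$ at $\mathbf w_t$. Its norm is at most $H+2HC\le3HC$, because $C\ge1$. The bound for projected gradient descent [Zinkevich, 2003] gives

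$$\mathbb E\sum_{t=1}^N\big(f_t(\mathbf w_t)-f_t(\mathbf w^*)\big)\le\frac{B^2}{2\alpha}+\frac{\alpha N(3HC)^2}{2}=3BHC\sqrt N .$$

Now replace $\hat{\mathbf x}$ by sample averages $\tilde{\mathbf x}$, and put $\kappa=B\sqrt{A/M}$. At every state, $B\,\mathbb E\max_a\|\tilde{\mathbf x}(s,a)-\hat{\mathbf x}(s,a)\|_2\le\kappa$. Inexact greedy choices therefore add at most $2H\kappa$ to (3).

The algorithm now uses subgradients of $\tilde V(\mathbf w)=\mathbb E[(\tilde\delta_{\mathbf w})_+]$, where $\tilde\delta$ is computed from $\tilde{\mathbf x}$. This function is convex. It satisfies $\tilde V\ge V$ by Jensen's inequality, and $\tilde V(\mathbf w^*)\le\kappa$. The argument above applies with an additional loss of at most $2H\kappa+HC\kappa\le3HC\kappa$. **Q.E.D.**

**Proof of Theorem 5.1**

*Step 1: sizes.* We have $A\le\max(R,2^{k-1})$ and $H=O(KT)$. During a round, at most $12K$ units are held and $u\le1/(24K)$. During closing, at most $6K$ units are held and $u\le1/(12K)$. Division by $\rho$ is applied only to a base at level at least $T$. Hence $\|\mathbf z\|_1\le1/2$ at every state, features have norm at most one, and rewards lie in $[-1,1]$.

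*Step 2: the optimal value function is linear.* Genuine states satisfy their guards. For Buy, use the guard that begins at the good offer, since $P(1,-1,\dots,-1)=-P(-\mathbf 1)$. So the procedure never leaves the state space.

Let $\mathbf w^*=(\boldsymbol\theta,\mathbf 0)$. The Bellman equation for $\mathbf x^\top\mathbf w^*$ is immediate at chance moves and exits. At a decision, we must show that $(q_{\mathbf w^*}(s,a)-\boldsymbol\theta^\top\mathbf z)/u$ has maximum zero over the actions.

- For Buy, this quantity is $y(\theta_{i_a}-1)$. The guard implies that some offer is good, so the maximum is zero.
- For Sell, it is $-1-\theta_{i_a}$. The guard and $P(\mathbf 1)\ne P(-\mathbf 1)$ imply that some index is bad, so the maximum is zero.
- For Swap, let $\sigma^*=(\theta_{i_2},\dots,\theta_{i_k})$. The guard says that $\theta_{i_1}=bQ(\sigma^*)$. The quantity is therefore $bQ(\sigma)-bQ(\sigma^*)-2\,\mathrm{dist}(\sigma,\sigma^*)$, where dist is Hamming distance. This is zero at $\sigma^*$ and at most zero elsewhere.

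The Bellman equation holds at every state, including decoys. Backward induction gives Assumption 2.1 with $B=\sqrt n$.

*Step 3: the model is public.* The reward and the law of the next holding are functions of the description and the action, and these functions do not involve $\boldsymbol\theta$. At an exit, the reward is read from the description and the next feature vector is zero. At any other state, the next state is non-terminal. Any $c$ of its shares are jointly uniform and independent of its description, and hence of its holding. A monomial of degree at most $c$ involves at most $c$ shares. Its expectation can thus be computed from the current feature vector and the action alone.

*Step 4: coverage.* Call the $j$th purchase of round $t$ the *slot* $(t,j)$. Call each entry of the initial base, and each offer position in a slot, a *cell*. There are $2TK$ slots and $\ell=K+2TKR$ cells. For large $n$, whatever has happened earlier, a cell receives any given index with probability at most $4/n$.

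Fix a description with a list of length $D\le2K+R$. It is visited at most once per episode. If it is visited, then:

- its base is the initial base or the purchases of one earlier round,
- its purchases come from the current round, and
- its offers fill the current slot.

There are at most $(2T+1)R^{2K}$ ways to choose the $D$ cells that supplied its list. Under any policy, the description is therefore visited with probability at most $(2T+1)R^{2K}(4/n)^D$.

Under $\zeta_0$, its probability is $\Omega(T^{-2}R^{-1}n^{-D})$. Shares have the same conditional law in both cases. Thus $d_\pi\le C_0\zeta_0$ with $C_0=O(T^3)$, except at exits with nonzero holding.

Such an exit is entered, with probability at most $\rho$, only from the opening or closing chance moves. So $d_\pi\le C_0\rho\,\zeta_1$ there. Assumption 2.2 follows with $C=2C_0$.

*Step 5: a good planner finds good indices.* Suppose that a planner has loss at most $1/12$ on every instance, for all large $m$.

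Buying a bad index has gap $2yu\ge4u$. To reach level $0$, the agent must lose a round at level $1$. The gaps in that round sum to at least $4K/(24K)=1/6$. All gaps are nonnegative, so level $0$ is reached with probability at most $1/2$.

With probability at least $1/2-\rho$, then, all $2T$ rounds are played and the final level $T+\text{wins}-\text{losses}$ is positive. This requires more than $T/2$ wins. For a uniformly random slot,

$$\Pr[\text{the slot is played and its good offer is chosen}]\ge\frac{(1/2-\rho)\,T/2}{2TK}=\frac1{8K}-o(1).\tag{4}$$

*Step 6: simulating search control.* Examples for $\boldsymbol\theta$ let us draw from $\zeta_0$. Choose a template and its guard, if it has one. Read examples until one has the required label, and place its tuple in the guard's positions. Fill the other positions with random distinct indices.

Each label has probability at least $1/4$. Indeed, given the last $k-1$ indices, the label is determined by the sign of the first, and each sign has probability at least $1/4$. So $8m^c$ examples provide $m^c$ draws with probability $1-o(1)$. Using $\zeta_0$ in place of $\zeta$ changes the law of a run by at most $m^c\rho=o(1)$ in total variation.

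*Step 7: recovering the secret.* Let $\boldsymbol\theta$ be uniform, and let $U$ be the first $3\ell$ indices. With probability $1-o(1)$, $\boldsymbol\theta$ has at least $n/3$ indices of each sign and $U$ has at least $\ell$ of each sign. Fix such a $\boldsymbol\theta$. Since $\ell=O(\log n)$, we can try every value of $\boldsymbol\theta_U$ in polynomial time. Consider the correct value. For an index $i\notin U$, perform the following trial.

1. Choose the good position of every slot uniformly. Fill all cells with distinct indices from $U$ that have the prescribed signs.
2. Choose a uniform slot. Let $J$ be its good position, and replace the index there by $i$.
3. Rename all indices, in the cells and in $8m^c$ fresh examples, by a uniformly random permutation. Let $\boldsymbol\theta'$ be the renamed secret.
4. Run the planner, using Step 6 for search control and the cells for the episode. Stop when it acts in the chosen slot.

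The trial *succeeds* if the chosen slot is played and the planner picks position $J$. Given $\boldsymbol\theta'$, the renamed examples are examples for $\boldsymbol\theta'$ and are independent of the renamed cells.

Suppose $\theta_i=1$. Given $\boldsymbol\theta'$, the cells then hold uniformly random distinct indices with the prescribed signs. A real episode can be coupled to this one until it redraws an index used earlier, which has probability $O(\ell^2/n)$. By (4), applied to the instance $\boldsymbol\theta'$, the trial succeeds with probability at least $1/(8K)-o(1)$.

Suppose $\theta_i=-1$. Given $\boldsymbol\theta'$ and the other cells, the chosen slot then holds a uniformly random tuple of unused bad indices, whatever the value of $J$. Everything the planner has seen before its choice is independent of $J$. The trial succeeds with probability at most $1/R=1/(16K)$.

Run $n$ independent trials for each $i\notin U$, and declare $i$ good if its success rate exceeds $3/(32K)$. By Hoeffding's inequality and a union bound, this recovers $\boldsymbol\theta$ with probability $1-o(1)$.

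The trials use at most $8n^2m^c\le n^{c+3}$ examples, and the same examples serve for every guess of $\boldsymbol\theta_U$. We cut off each run at the planner's time bound, and output a candidate that is consistent with all the examples. This polynomial-time algorithm contradicts Assumption 5.1. **Q.E.D.**

**Proof of Corollary 5.1**

Use the construction with $c'=c^2+c+1$ in place of $c$. Take $d=n^c$ copies, each with its own secret and its own block of holding coordinates. Include the copy number in the description. Both the transition from $s_0$ and search control choose a copy uniformly.

Steps 1–5 are unchanged, apart from $m=dn+c'+1$ and $B=\sqrt{dn}$. For large $n$ we have $m^c\le n^{c'}$, so the bounds on examples and on rare draws still hold. Also $m^{1-1/c}=o(d)$.

In Step 7, also guess the number of good indices of $\boldsymbol\theta$. In each trial, put the renamed secret in a uniformly random copy, and let the evaluated episode enter that copy. Give the other copies independent uniform secrets with the same number of good indices. All $d$ secrets are then independent and identically distributed, and they are independent of the selected copy. Hence (4) applies.

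The other copies can be simulated directly, because their secrets are known. A practice episode enters the selected copy with total probability $o(1)$, and in that event we count the trial as a failure. Both bounds on the success probability remain valid, and the secret is recovered as before. **Q.E.D.**

**Proof of Proposition 6.1**

Take an $\eta$-accurate sample and put $\tau=C\eta$. Let $W$ be the polytope of all $\mathbf w\in[-B,B]^m$ with $\delta_{\mathbf w}\le0$ at the sampled states. Then $\mathbf w^*\in W$, and $CV\le\tau$ on $W$.

For (a) and (b), define

$$F=\Big\{\mathbf w\in W:\ \mathbf x(s_0)^\top\mathbf w\le\min_{\mathbf w'\in W}\mathbf x(s_0)^\top\mathbf w'+\tau\Big\}.$$

Inequality (2) with $h=0$ shows that $\mathbf w^*\in F$. Since $\mathbf w^*\in W$, we also have $e_{\mathbf w}(s_0)\le\tau$ on $F$.

For a policy $\pi$, let $G_h(\pi)$ be the expected sum of its first $h$ gaps. Summing (1) gives $\mathbb E_\pi e_{\mathbf w}(S_h)\le2\tau+G_h(\pi)$ for $\mathbf w\in F$. Together with (2), this gives $\mathbb E_\pi|e_{\mathbf w}(S_h)|\le4\tau+G_h(\pi)$.

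Every compact subset of $\mathbb R^m$ contains at most $m$ points of which each of its points is a linear combination with coefficients in $[-1,1]$ [Awerbuch and Kleinberg, 2008]. Applying this to $F-\mathbf w^*$ yields

$$\mathbb E_\pi\max_{\mathbf w\in F}|e_{\mathbf w}(S_h)|\le m\big(4\tau+G_h(\pi)\big).\tag{5}$$

The planner follows $\hat\pi(s)\in\arg\max_a\min_{\mathbf w\in F}q_{\mathbf w}(s,a)$, which requires at most $A$ linear programs per step. Since $\mathbf w^*\in F$, for any optimal action $a^*$,

$$g(s,\hat\pi(s))\le q_*(s,a^*)-\min_{\mathbf w\in F}q_{\mathbf w}(s,a^*)\le\mathbb E\Big[\max_{\mathbf w\in F}|e_{\mathbf w}(S')|\ \Big|\ s,a^*\Big].\tag{6}$$

*(a)* Apply (5) at time $h+1$ to the policy that follows $\hat\pi$ for $h$ steps and then acts optimally. With (6), this gives $G_{h+1}(\hat\pi)-G_h(\hat\pi)\le m(4\tau+G_h(\hat\pi))$. Hence $\mathrm{Loss}(\hat\pi)\le4\tau(m+1)^H$.

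*(b)* Let $\pi^\circ$ agree with $\hat\pi$ wherever $\hat\pi$ is optimal, and take an optimal action elsewhere. Then $G_h(\pi^\circ)=0$, and the two policies agree until the first mistake of $\hat\pi$. By (5), (6) and Markov's inequality, that mistake occurs at any given time with probability at most $4m\tau/\Delta$. Hence $\mathrm{Loss}(\hat\pi)\le8H^2m\tau/\Delta$.

*(c)* Choose $\mathbf w\in W$ to minimize the sample mean of $\mathbf x^\top\mathbf w$. Then $\mathbb E_\zeta e_{\mathbf w}\le2\eta$. Since $\zeta=d_\pi/\|d_\pi\|_1$ and $\|d_\pi\|_1\ge1$, summing (2) over time gives $\mathbb E_\zeta[(e_{\mathbf w})_-]\le H\tau$. Thus $\mathbb E_\zeta[(e_{\mathbf w})_+]\le2\eta+H\tau$. By (3) and Assumption 2.2,

$$\mathrm{Loss}(\pi_{\mathbf w})\le C(2\eta+H\tau)+H\tau .$$

In each case, an inverse-polynomial choice of $\eta$ makes the loss at most $\varepsilon$. **Q.E.D.**
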